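\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\La}{\Lambda}
\newcommand{\e}{\varepsilon}

\title{\bf The Life Span of the Quasi-Riccati Equation\\ for Affine-Quadratic Problems with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An affine-quadratic optimal control problem in $\R^n$ is studied. The state costs are convex, minimal at the origin, and have Hessians at most $\La$. The drift obeys fixed bounds, and its second derivative is $O(|x|^{-\beta})$. We estimate from both sides the longest horizon on which the quasi-Riccati equation is solvable for all such data. For fully actuated systems with $\beta>1$ and $n\ge3$, this horizon has exact order $(\log\La)^{-1/2}$, whereas the small-time condition of Wang and Yong allows order $\La^{-1}$. If the running cost is also time-invariant, one horizon serves all $\La$. It is $e^{-\Theta(n)}$ for convex running costs and of order $n^{-1/2}$ for quadratic ones. In the quadratic case it is of order $1/\log n$ if the drift is autonomous with third derivative $O(|x|^{-\beta-1})$. Without full actuation, or for $\beta=1$, the horizon is a power of $\La$, which we determine.
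\end{abstract}

\section{Introduction.}

We start from the controlled ordinary differential equation
\begin{equation}\label{state}
\dot X(s)=A(s,X(s))+Bu(s),\quad s\in[t,T],\qquad X(t)=x,
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(t,x;u)=\int_t^T\Big[Q(s,X(s))+\frac12|u(s)|^2\Big]ds+G(X(T)).
\end{equation}
Here $A:[0,T]\times\R^n\to\R^n$ is the drift, $B\in\R^{n\times m}$, and $Q(s,\cdot)$ and $G$ are convex. We call the system {\it fully actuated} when $B=I$.

\medskip\noindent
{\bf Problem (AQ).} Given $(t,x)\in[0,T)\times\R^n$, minimize $J(t,x;u)$ over $u\in L^2(t,T;\R^m)$.
\medskip

The minimum is denoted by $V(t,x)$. This is an {\it affine-quadratic} problem in the sense of Wang and Yong \cite{WY}. Its {\it quasi-Riccati equation} is
\begin{equation}\label{QR}
P_t+P_x\big(A-BB^\top P\big)+A_x^\top P+Q_x=0,\qquad P(T,x)=G_x(x).
\end{equation}
We say that \eqref{QR} is {\it solvable} if it has a solution in $C^1([0,T]\times\R^n;\R^n)$. A solution yields the optimal feedback $u=-B^\top P(s,X)$.

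For a linear drift and convex costs the horizon plays no role; see You \cite{You}. For a nonlinear drift, the sufficient conditions of \cite[Section 5.3]{WY} rest on the estimate
\begin{equation}\label{cone}
|Y(s)|\le K(1+|X(s)|)
\end{equation}
for all solutions $(X,Y)$ of the optimality system. Suppose that $|A_x|,|B|\le1$ and that the Hessians of $Q$ and $G$ are bounded by $\La$. Then \cite[Lemma 5.5]{WY}, which does not use convexity, proves \eqref{cone} when $T(1+2\La e^T)<1$. This restricts the horizon to order $1/\La$. A large $\La$ is the usual situation of cheap control, since a control weight $\e$ amounts to multiplying $Q$ and $G$ by $1/\e$.

Longer horizons have been obtained from additional structure. Dissipativity of the drift is used in \cite[Lemma 5.6]{WY}. Bensoussan, Wong, Yam and Yuan \cite{BWYY} treat nonlinear drifts with decaying second derivatives under quantitative positivity conditions on the costs. Bansil and M\'esz\'aros \cite{BM} treat problems that a canonical transformation makes convex. For the general theory of singularities of $V$, see \cite{CS}.

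We ask how long a horizon convexity alone guarantees. Let the costs be minimal at the origin, put $\jb x=\sqrt{1+|x|^2}$, and let $|A|\le\jb x$ and $|A_{xx}|\le\jb x^{-\beta}$. The {\it life span} $T^*$ of a class of problems is the supremum of all $T_0\ge0$ such that \eqref{QR} is solvable for every problem in the class with $T\le T_0$. With $n_\La=\min\{n,\log\La\}$, our results for $n\ge2$ and $\La\ge8$ are as follows. All implied constants depend only on $\beta$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
System & Running cost & Order of $T^*$\\ \hline
$B=I$, $\beta>1$, $n\ge3$ & convex & $(\log\La)^{-1/2}$\\
$B=I$, $\beta>1$ & time-invariant convex, all $\La$ & between $17^{-n}$ and $2^{-n/2}$\\
$B=I$, $\beta>1$ & time-invariant quadratic & $n_\La^{-1/2}$\\
$B=I$, $\beta>1$, (H3) & time-invariant quadratic & $1/\log n_\La$\\ \hline
$|B|\le1$, $\beta\ge1$ & convex & $\La^{-1/2}$\\
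$B=I$, $\beta=1$ & convex & $\La^{-1/4}$\\
$B=I$, $0\le\beta<1$ & convex & $0$\\ \hline
\end{tabular}
\end{center}

\noindent Here (H3) says that $A$ is autonomous and $|A_{xxx}|\le\jb x^{-\beta-1}$. Each upper bound on $T^*$ comes from a problem with smooth data that has two optimal controls. So no other method can improve these orders, apart from the base in the second row. We also show that \eqref{cone} holds for $T\le c\La^{-1/3}$ and, when $\beta=1$ and $\La$ is large, can fail at $T=C\La^{-1/3}$. This answers negatively the question on \eqref{cone} in \cite[Section 7]{WY}, read as a question about all solutions of the optimality system.

The reason for the logarithms is geometric. When $B=I$, the indefinite term in the Hessian of $J$ is essentially a line integral of $A_{xx}$ along the trajectory. It depends on the length of the trajectory and not on its speed. Large convex costs make trajectories fast, but they can make them only slightly longer.

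We therefore borrow ideas from the study of gradient curves. Manselli and Pucci \cite{MP} bounded their length in terms of the dimension; see also \cite{DDDL}. Gupta, Balakrishnan and Ramdas \cite{GBR} found that for quadratic functions the worst length has the order of the square root of the smaller of the dimension and the logarithm of the condition number. We also recall informal announcements, by S.~Bubeck and collaborators, of exponential upper and lower bounds for convex gradient curves. We claim no novelty for the orders of these lengths, and we prove the versions we need. The contribution of this paper is the two-sided estimate of $T^*$.

Here is the plan. Section 2 fixes the hypotheses. Section 3 reduces the solvability of \eqref{QR} to a bound on one matrix integral, and Section 4 estimates this integral. The examples are constructed in Section 5, and the main theorems follow in Section 6. Section 7 lists what remains open.

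\section{Preliminaries.}

Gradients are column vectors. Derivatives are measured in the norm of multilinear maps between Euclidean spaces. Let $\beta\ge0$ and $\La\ge8$.

\medskip\noindent
{\bf(H1)} The maps $A,A_x,A_{xx}$ are continuous, $|B|\le1$, and
$$|A(s,x)|\le\jb x,\qquad|A_x(s,x)|\le1,\qquad|A_{xx}(s,x)|\le\jb x^{-\beta}.$$

\noindent
{\bf(H2)} The maps $Q,Q_x,Q_{xx}$ are continuous and $G\in C^2$. The maps $Q,Q_x,G,G_x$ vanish at $x=0$, and
$$0\le Q_{xx}(s,x)\le\La I,\qquad0\le G_{xx}(x)\le\La I.$$

These two hypotheses are in force throughout Sections 2--4. The next one is used only where stated.

\medskip\noindent
{\bf(H3)} The drift is independent of $s$, of class $C^3$, and $|A_{xxx}(x)|\le\jb x^{-\beta-1}$.
\medskip

For instance, the scalar drift $\jb x$ of \cite[Example 6.3]{WY} satisfies (H1) with $\beta=3$. The letters $c,C$ denote positive constants that depend at most on $\beta$. We write $a\asymp b$ if $cb\le a\le Cb$.

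The following standard facts are essentially \cite[Propositions 3.1, 4.1 and 5.2]{WY}. No time derivative of the data is needed for them: by the implicit function theorem, $(x,u)\mapsto X$ is a $C^2$ map from $\R^n\times L^2$ to $C([t,T];\R^n)$.

\begin{proposition}\label{var}
The functional $J(t,x;\cdot)$ is of class $C^2$ and attains its minimum. One has $D_uJ=u+B^\top Y$ and $J_x=Y(t)$, where $\dot Y=-A_x^\top Y-Q_x$ and $Y(T)=G_x(X(T))$. Moreover,
\begin{equation}\label{hess}
D_{uu}J[v,v]=\int_t^T\Big[|v|^2+\xi\cdot\Big(Q_{xx}+\sum_iY^iA^i_{xx}\Big)\xi\Big]ds+\xi(T)\cdot G_{xx}\,\xi(T),
\end{equation}
where $\dot\xi=A_x\xi+Bv$ and $\xi(t)=0$. All coefficients are evaluated along $X$.
\end{proposition}

An {\it extremal from} $(t,x)$ is a solution on $[t,T]$ of
\begin{equation}\label{ext}
\left\{\begin{aligned}
\dot X&=A(s,X)-BB^\top Y,&X(t)&=x,\\
\dot Y&=-A_x(s,X)^\top Y-Q_x(s,X),\qquad&Y(T)&=G_x(X(T)).
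\end{aligned}\right.
\end{equation}
Through $u=-B^\top Y$, extremals correspond to critical points of $J(t,x;\cdot)$. The restriction of an extremal to $[s,T]$ is an extremal from $(s,X(s))$. We shall use this repeatedly.

\section{The Hessian and the Quasi-Riccati Equation.}

We first record the obstruction used in the examples.

\begin{proposition}\label{obs}
If there are two optimal controls at $(t,x)$, then \eqref{QR} is not solvable and $V(t,\cdot)$ is not differentiable at $x$.
\end{proposition}

\begin{proof}
Suppose that $P$ solves \eqref{QR}. Along an extremal, $Z=Y-P(s,X)$ satisfies $\dot Z=(P_xBB^\top-A_x^\top)Z$ and $Z(T)=0$, so $Z=0$. Hence $\dot X=A-BB^\top P(s,X)$, and there is only one extremal from $(t,x)$.

Suppose next that $V(t,\cdot)$ is differentiable at $x$, and let $u$ be optimal. The function $J(t,\cdot\,;u)-V(t,\cdot)$ is minimal at $x$. So $Y(t)=V_x(t,x)$, and this determines the extremal.
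\end{proof}

For an extremal from $(t,x)$, define the symmetric matrix
\begin{equation}\label{Sigma}
\Sigma(t)=\int_t^T\sum_iY^i(s)A^i_{xx}(s,X(s))\,ds.
\end{equation}

\begin{proposition}\label{crit}
Let $T\le1/5$. Suppose that $|\Sigma(t)|\le\Sigma_0$ for every extremal from every $(t,x)$, and that $2T\Sigma_0<1$. Then each initial pair has exactly one extremal, and $P=V_x$ is a $C^1$ solution of \eqref{QR}.
\end{proposition}

\begin{proof}
{\it Step 1: the Hessian at critical points.} In \eqref{hess} we have $\|\dot\xi\|_{L^1}\le T\|\dot\xi\|_{L^1}+\sqrt T\|v\|_{L^2}$, so $\|\dot\xi\|_{L^1}^2\le2T\|v\|_{L^2}^2$. Since $\xi(t)=0$ and $\Sigma(T)=0$, integration by parts gives
$$\int_t^T\xi\cdot\sum_iY^iA^i_{xx}\,\xi\,ds=2\int_t^T\Sigma\xi\cdot\dot\xi\,ds\ge-\Sigma_0\|\dot\xi\|_{L^1}^2.$$
Thus $D_{uu}J\ge(1-2T\Sigma_0)I$ at every critical point.

{\it Step 2: uniqueness.} Fix $(t,x)$ and consider the flow $du/d\tau=-D_uJ$ in $L^2$. Since $J\ge\frac12\|u\|^2$ and $\int\|du/d\tau\|^2d\tau$ is at most the initial value of $J$, each orbit is global and bounded. It contains a sequence $u_k$ with $D_uJ(u_k)\to0$. The corresponding adjoint states $Y_k$ are bounded in $C^1$. Hence a subsequence of $u_k=D_uJ(u_k)-B^\top Y_k$ converges, and its limit is a critical point.

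By Step 1, every critical point attracts a neighborhood of itself. So the basins of the critical points are open and disjoint, and they cover $L^2$. Since $L^2$ is connected, there is exactly one critical point.

{\it Step 3: construction of $P$.} Let $(X,Y)(s;\eta)$ solve the differential equations in \eqref{ext} with value $(\eta,G_x(\eta))$ at $T$. The right sides grow at most linearly, so this solution exists on $[0,T]$. By Step 2, $(t,\eta)\mapsto(t,X(t;\eta))$ is a $C^1$ bijection of $[0,T]\times\R^n$.

For $e\in\R^n$ put $\xi=X_\eta e$, $\pi=Y_\eta e$ and $v=-B^\top\pi$. Then $-\frac d{ds}(\xi\cdot\pi)$ is the integrand in \eqref{hess}, and $\pi(T)=G_{xx}\xi(T)$. If $\xi(t)=0$, it follows that $D_{uu}J[v,v]=0$. Then $v=0$, $\xi=0$ and $e=0$. So the bijection has a $C^1$ inverse, and $P(t,X(t;\eta))=Y(t;\eta)$ defines a $C^1$ map. Differentiating this identity in $t$ gives \eqref{QR}.

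Finally, $V(t,X(t;\eta))=J(t,X(t;\eta);-B^\top Y(\cdot\,;\eta))$. Differentiating in $\eta$ and using $D_uJ=0$ and $J_x=Y(t)$, we obtain $V_x=P$.
\end{proof}

\section{Estimates along Extremals.}

In this section $T\le1/5$, $(X,Y)$ is any extremal from $(t,x)$, and $M=\max_{[t,T]}\jb X$. We use the identity
\begin{equation}\label{dual}
\frac d{ds}(X\cdot Y)=(A-A_xX)\cdot Y-|B^\top Y|^2-Q_x\cdot X,
\end{equation}
in which $|A-A_xX|\le2M$ and $Q_x\cdot X\ge0$. Note also that $X(T)\cdot Y(T)\ge0$.

\subsection{General control matrix.}

\begin{lemma}\label{genB}
If $T\le c\La^{-1/3}$, then $|Y(t)|\le C\La\jb x$.
\end{lemma}

\begin{proof}
Put $E=X(T)\cdot Y(T)+\int_t^T(|B^\top Y|^2+Q_x\cdot X)\,ds$. By (H2), $Q_x(s,x)=\bar Qx$ for a symmetric matrix $0\le\bar Q\le\La I$. So $|Q_x|^2\le\La\,Q_x\cdot x$, and the same holds for $G$. Gronwall's inequality now gives
$$\|Y\|_\infty\le C\sqrt{\La E},\qquad M\le C\big(\jb x+\sqrt{TE}\big).$$
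By \eqref{dual},
$$E\le(|x|+2TM)\|Y\|_\infty\le C\jb x\sqrt{\La E}+C\sqrt{\La T^3}\,E.$$
For small $c$ the last term can be absorbed. Then $E\le C\La\jb x^2$, which proves the lemma.
\end{proof}

\subsection{Fully actuated case.}

The weighted estimate in (a) below is familiar for second order monotone equations without drift; see \cite{Brezis}.

\begin{lemma}\label{full}
Let $B=I$. Then:

{\rm(a)} $M^2\le2\jb x^2$ and $\int_t^T(s-t)|Y|^2ds\le2\jb x^2$;

{\rm(b)} $|Y(t)|\le C\jb x\min\{\La,\ \sqrt\La+(T-t)^{-1}\}$;

{\rm(c)} $\int_t^T|Y|\,ds\le C\jb x\sqrt{\log\La}$.
\end{lemma}

\begin{proof}
(a) By \eqref{dual}, $\frac d{ds}(X\cdot Y)\le2M^2-\frac12|Y|^2$. Hence $X(s)\cdot Y(s)\ge\frac12\int_s^T|Y|^2-2M^2(T-s)$, and
$$\frac d{ds}\jb X^2=2X\cdot A-2X\cdot Y\le2M^2+4M^2(T-s)-\int_s^T|Y|^2.$$
Since $2T+2T^2\le1/2$, integration gives
$$\jb{X(r)}^2+\int_t^r\Big(\int_s^T|Y|^2\Big)ds\le\jb x^2+\frac12M^2,\qquad r\in[t,T].$$
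Both assertions follow.

(b) We have $|Y(T)|\le\La M$ and $|\dot Y|\le|Y|+\La M$, so $\|Y\|_\infty\le C\La\jb x$. Let $h=\min\{T-t,\La^{-1/2}\}$, and let $\mu$ be the maximum of $|Y|$ on $[t,t+h]$. On this interval the mean of $Y=A-\dot X$ has norm at most $3M/h$. The oscillation of $Y$ there is at most $h(\mu+\La M)\le\mu/5+M/h$. Therefore $\mu\le5M/h$.

(c) The times with $s-t\le1/\La$ contribute at most $\|Y\|_\infty/\La\le C\jb x$. By (a) and the Cauchy--Schwarz inequality, the other times contribute at most $\jb x\sqrt{2\log\La}$.
\end{proof}

We next compare $X$ with the optimal trajectory $z$ from $(t,x)$ for the same costs, zero drift and $B=I$. It satisfies
\begin{equation}\label{free}
\ddot z=Q_x(s,z),\qquad\dot z(T)=-G_x(z(T)).
\end{equation}
For any solution of \eqref{free}, the function $|z|^2$ is convex and has nonpositive derivative at $T$. So $|z|$ is nonincreasing.

\begin{lemma}\label{comp}
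If $B=I$, then $\int_t^T|\dot X-\dot z|\,ds\le\jb x$.
\end{lemma}

\begin{proof}
Put $\zeta=X-z$ and $\pi=Y+\dot z=A-\dot\zeta$. The monotonicity of $G_x$ and $Q_x$ gives $\zeta(T)\cdot\pi(T)\ge0$ and $\zeta\cdot\dot\pi\le|\zeta||Y|$. Also $|\zeta(s)|\le\sqrt{s-t}\,\|\dot\zeta\|_{L^2}$. Integrating $\frac d{ds}(\zeta\cdot\pi)$ and using Lemma \ref{full}(a), we get
$$\|\dot\zeta\|_{L^2}^2\le\int_t^T\big(|A||\dot\zeta|+|\zeta||Y|\big)ds\le2\sqrt{2T}\,\jb x\,\|\dot\zeta\|_{L^2}.$$
Thus $\|\dot\zeta\|_{L^1}\le2\sqrt2\,T\jb x\le\jb x$.
\end{proof}

\subsection{Time-invariant running cost.}

The next lemma follows the mean width argument of \cite{MP}.

\begin{lemma}\label{MPlem}
Let $\gamma$ be a $C^1$ curve in the closed unit ball $\mathbb B$ of $\R^n$, with $\dot\gamma(s)\cdot(\gamma(s)-\gamma(r))\ge0$ whenever $r\le s$. Then its length is at most $4n16^n$.
\end{lemma}

\begin{proof}
Normalize Lebesgue measure so that $\mathbb B$ has volume one. Fix an interior time $s$, and let $\mathcal K$ be the closed convex cone generated by the chords $\gamma(s)-\gamma(r)$, $r\le s$. Let $\mathcal K^*=\{p:p\cdot a\ge0\text{ for all }a\in\mathcal K\}$ and $\mathcal N_s=\mathcal K^*\cap\mathbb B$.

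The distance from $\gamma(r)$ is nondecreasing after time $r$. So the chords $a_1,a_2$ belonging to $r_1\le r_2$ satisfy $|a_1-a_2|\le|a_1|$, and hence $a_1\cdot a_2\ge0$. Thus $\mathcal K\subset\mathcal K^*$. Projection onto $\mathcal K$ writes any vector as $a-b$, with $a\in\mathcal K$, $b\in\mathcal K^*$ and $a\perp b$. Therefore $\mathbb B\subset\mathcal N_s-\mathcal N_s$.

The Rogers--Shephard inequality \cite{RS} states that $\operatorname{vol}(\mathcal N-\mathcal N)\le\binom{2n}n\operatorname{vol}(\mathcal N)$ for a convex body $\mathcal N$. So $\operatorname{vol}(\mathcal N_s)\ge4^{-n}$. A slab of width $\delta$ meets $\mathbb B$ in volume at most $n\delta/2$. Taking $\delta=4^{-n}/n$ and using $\dot\gamma(s)\in\mathcal K$, we obtain
$$\int_{\mathcal N_s}p\cdot\dot\gamma(s)\,dp\ge\frac{|\dot\gamma(s)|}{2n16^n}.$$
For $p\in\mathbb B$, the function $\max_{r\le s}p\cdot\gamma(r)$ of $s$ is Lipschitz and nondecreasing, and it increases by at most $2$. On $\{s:p\in\mathcal N_s\}$ it equals $p\cdot\gamma(s)$, so its derivative there is $p\cdot\dot\gamma(s)$ almost everywhere. By Fubini's theorem, the left side above has integral in $s$ at most $2$.
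\end{proof}

For a curve $\gamma$, let $[\gamma]_2$ be the supremum of $(\sum_j|\gamma(r_{j+1})-\gamma(r_j)|^2)^{1/2}$ over all partitions. This is a seminorm, and it is bounded by the length.

\begin{lemma}\label{auto}
Let $B=I$, and let $Q$ be independent of $s$. Then $\int_t^T|Y|\,ds\le C17^n\jb x$. If $Q$ is also a quadratic form, then $\int_t^T|Y|\,ds\le C\sqrt n\,\jb x$ and $[X]_2\le3\jb x$.
\end{lemma}

\begin{proof}
Since $Y=A-\dot X$, Lemmas \ref{full}(a) and \ref{comp} reduce all the assertions to estimates on $z$.

The function $Q(z(\cdot))$ has second derivative $\dot z\cdot Q_{xx}\dot z+|Q_x|^2\ge0$. So $[t,T]$ splits into two intervals on which it is monotone. On the interval where it is nondecreasing, for $r\le s$,
$$\frac d{ds}\big[\dot z(s)\cdot(z(s)-z(r))\big]\ge Q_x(z(s))\cdot(z(s)-z(r))\ge Q(z(s))-Q(z(r))\ge0.$$
Thus Lemma \ref{MPlem} applies there after scaling. It applies on the other interval after time is reversed. Since $|z|\le|x|$, the length of $z$ is at most $8n16^n|x|$.

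If $Q$ is quadratic, use an orthonormal basis that diagonalizes it. Each $z_i^2$ is then convex, so $b_i=\int_t^T|\dot z_i|\,ds\le|z_i(t)|+|z_i(T)|$. Hence $\sum b_i^2\le4|x|^2$. The length of $z$ is at most $\sum b_i\le2\sqrt n|x|$, and $[z]_2^2\le\sum b_i^2$.
\end{proof}

Under (H3) the integral \eqref{Sigma} has cancellations. We capture them with Young's argument \cite{Young} at its critical exponent.

\begin{lemma}\label{young}
Let $\gamma$ be a $C^1$ curve with $[\gamma]_2\le\rho$ and length at most $\rho\sqrt N$, where $N\ge1$ is an integer. On the image of $\gamma$, let the vector field $F$ be bounded by $F_0$ and have Lipschitz constant $F_1$. Then
$$\Big|\int F(\gamma)\cdot\dot\gamma\,ds\Big|\le F_0\rho+F_1\rho^2(2+\log N).$$
\end{lemma}

\begin{proof}
Cut $\gamma$ into $N$ arcs of equal length. The left Riemann sum differs from the integral by at most $F_1\rho^2$. In a partition with $k\ge2$ increments $a_1,\dots,a_k$, we have $\sum_j|a_j||a_{j+1}|\le\rho^2$. So some interior node can be deleted while changing the Riemann sum by at most $F_1\rho^2/(k-1)$. Repeat this until one increment remains. The last sum is at most $F_0\rho$ in absolute value.
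\end{proof}

\begin{proposition}\label{Sbound}
Let $B=I$, $\beta>1$ and $n\ge2$. Then
$$|\Sigma(t)|\le\begin{cases}
C\sqrt{\log\La}&\text{in all cases},\\
C17^n&\text{if $Q$ is independent of $s$},\\
C\sqrt{n_\La}&\text{if $Q$ is a quadratic form independent of $s$},\\
C\log n_\La&\text{if $Q$ is such a form and {\rm(H3)} holds}.
\end{cases}$$
\end{proposition}

\begin{proof}
For $k\ge-1$, let $s_k$ be the first time at which $\jb X\le2^k$, and put $s_k=T$ if there is none. The intervals $[s_k,s_{k-1}]$, $k\ge0$, cover $[t,T]$ and have disjoint interiors. On each nondegenerate one we have $\jb X\ge2^{k-1}$, and $\jb{X(s_k)}\le2^k$.

Let $\ell$ be $\sqrt{\log\La}$, $17^n$ or $\sqrt{n_\La}$, according to the case. Lemmas \ref{full}(c) and \ref{auto}, applied from $(s_k,X(s_k))$, give $\int_{s_k}^{s_{k-1}}|Y|\,ds\le C\ell2^k$. Thus $|\Sigma(t)|\le C\ell\sum_{k\ge0}2^{(1-\beta)k}\le C\ell$. This proves the first three bounds.

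For the last one, fix a unit vector $e$ and put $F=A_{xx}[e,e]$. Then
$$e\cdot\Sigma(t)e=\int_t^TF(X)\cdot A(X)\,ds-\int_t^TF(X)\cdot\dot X\,ds.$$
The first integral is at most $T$ in absolute value. On the set $\{\jb x\ge r\}$, the field $F$ is bounded by $r^{-\beta}$ and has Lipschitz constant $Cr^{-\beta-1}$. To see the latter, use (H3) on the joining segment for points at distance at most $r$, and use the bound on $|F|$ for other pairs.

Apply Lemma \ref{young} to $X$ on $[s_k,s_{k-1}]$, with $r=2^{k-1}$, $\rho=C2^k$ and $N=\lceil n_\La\rceil$. This interval contributes at most $C2^{(1-\beta)k}\log n_\La$. Summing over $k$ completes the proof.
\end{proof}

\section{Examples.}

Write $x=(y,w)\in\R^N\times\R^{n-N}$, with $1\le N<n$. Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. In any dimension put
$$\chi(y)=\chi_0(|y|^2),\qquad\psi(w)=\tfrac12|w|^2\chi(w).$$
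Their derivatives up to order three are bounded independently of the dimension. Let $\theta(s)=\min\{2s/T,1\}$, so that $\int_0^T\dot\theta^2ds=2/T$. The letter $\kappa$ denotes a sufficiently small positive constant depending only on $\beta$.

Up to Example \ref{helix}, we take $B=I$, costs that depend only on $(s,y)$, and a drift
\begin{equation}\label{lens}
A(y,w)=\big(\delta^2\psi(w/\delta)F(y),\,0\big),\qquad\delta>0.
\end{equation}
This drift vanishes on $\{w=0\}$. Off that subspace it helps any motion in the direction of $F$.

\begin{lemma}\label{two}
Let these data satisfy {\rm(H1)--(H2)}, and let $z:[0,T]\to\R^N$ solve \eqref{free} in the variable $y$. If
\begin{equation}\label{flux}
\int_0^T\theta^2F(z)\cdot\dot z\,ds>\frac2T,
\end{equation}
then there are at least two optimal controls at $t=0$, $x=(z(0),0)$.
\end{lemma}

\begin{proof}
The problem is invariant under $w\mapsto-w$, so a unique optimal trajectory would lie in $\{w=0\}$. Among such trajectories the problem has no drift and is strictly convex. Its minimizer is therefore $(z,0)$. For a unit vector $e$, the cost of the path $(z,\e\theta e)$ minus that of $(z,0)$ is
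$$\frac{\e^2}2\int_0^T\big(\dot\theta^2-\theta^2F(z)\cdot\dot z\big)ds+O(\e^4).$$
This is negative for small $\e$, so $(z,0)$ is not optimal.
\end{proof}

\begin{lemma}\label{long}
There is $C_0\ge1$, depending only on $\beta$, with the following property. Let $z\in C^1([0,T];\R^N)$ be injective, with $|z|<1$ on $(T/2,T]$ and $\ell=\int_{T/2}^T|\dot z|\,ds\ge C_0/T$. Then some smooth, compactly supported drift \eqref{lens} satisfies {\rm(H1)} and \eqref{flux}.
\end{lemma}

\begin{proof}
Since $z$ is injective, the image under $z$ of the vector measure $\theta^2\dot z\,ds$ has total variation at least $\ell$ in the open unit ball. So there is a smooth field $\tilde F$, compactly supported in that ball, with $|\tilde F|\le1$ and $\int_0^T\theta^2\tilde F(z)\cdot\dot z\,ds\ge\ell/2$.

Take $F=\kappa\tilde F$. As $\delta\to0$, both $A$ and $A_x$ tend to zero uniformly, the support of $A$ lies in $\{\jb x\le2\}$, and $|A_{xx}|\le\kappa\sup|\psi_{ww}|+O(\delta)$. Thus (H1) holds for small $\delta$, and $C_0=5/\kappa$ gives \eqref{flux}.
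\end{proof}

We shall twice use the following terminal cost. If $z(T)\cdot\dot z(T)<0$, the terminal condition in \eqref{free} holds for the convex quadratic form
\begin{equation}\label{rank}
G(y)=\frac{(\dot z(T)\cdot y)^2}{2|z(T)\cdot\dot z(T)|}.
\end{equation}

\begin{example}[Slow decay]\label{slow}
Take $N=1$, $\delta=1$ and $F(y)=-\kappa\jb y^{-b}$. For $b=\beta$, (H1) holds. For $b=\beta+1$, both (H1) and (H3) hold. With $\lambda=\sqrt\La$, let
$$Q=\tfrac12\lambda^2y^2,\qquad G=\tfrac12\lambda y^2,\qquad z(s)=\rho e^{\lambda(T-s)},\quad\rho>0.$$
The left side of \eqref{flux} is at least
$$\kappa\int_\rho^{\rho e^{\lambda T/2}}\jb y^{-b}dy.$$
If $b=\beta<1$, this tends to infinity with $\rho$, so uniqueness fails for every $T>0$. If $b=\beta=1$, it tends to $\kappa\lambda T/2$, so uniqueness fails for $T>2\kappa^{-1/2}\La^{-1/4}$. If $b=\beta+1$, $\rho=1$ and $T\ge1$, it is at least $c$. So uniqueness fails at some horizon $T\le C$ for every $n\ge2$ and $\La\ge8$, even under (H3).
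\end{example}

\begin{example}[A spiral]\label{spiral}
Let $n\ge3$ and $N=2$, and identify $\R^2$ with $\mathbb C$. Take $\delta=1$ and $F(y)=\kappa\chi(y)\,iy$. This drift satisfies (H1) and (H3), and it does not depend on $\La$. For large $\La$ put
$$L=\tfrac13\log\La,\qquad T=\frac{3e^2}{\kappa\sqrt L},\qquad p=-\frac1L+\frac i{\sqrt{2L}},\qquad\omega=\frac{2(e^L-1)}T.$$
With $\tau(s)=1+\omega(s-T/2)$, define the $C^1$ curve
$$z=1+p(\tau-1)\quad\text{on }[0,T/2],\qquad z=\tau^p\quad\text{on }[T/2,T].$$
We have $iz\cdot\dot z=\operatorname{Im}(\bar z\dot z)>0$ throughout. On $[T/2,T]$, $\tau$ increases from $1$ to $e^L$, and $e^{-1}\le|z|\le1$. Hence
$$\int_0^T\theta^2F(z)\cdot\dot z\,ds\ge\kappa e^{-2}\operatorname{Im}p\int_1^{e^L}\frac{d\tau}\tau=\kappa e^{-2}\sqrt{L/2}>\frac2T.$$

It remains to find the costs. On $(T/2,T]$ we have $\ddot z=\omega^2\tau^{-2}p(p-1)z$. For $L\ge1$,
$$\operatorname{Re}\,p(p-1)\ge\frac1{2L},\qquad|p|^2\le\frac3{2L},\qquad|p-1|^2\le\frac92.$$
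Define the real $2\times2$ matrix $W=\ddot z\,\ddot z^\top/(z\cdot\ddot z)$ on $(T/2,T]$, and put $W=0$ on $[0,T/2]$. Then $\ddot z=Wz$ and $0\le W\le14\omega^2I$. Also $z(T)\cdot\dot z(T)<0$, and the Hessian of \eqref{rank} is at most $\frac32\omega$. Since $\omega\le2\sqrt L\,e^L$, both bounds are below $\La=e^{3L}$ for large $\La$.

Approximate $W$ in $L^1$ by a smooth symmetric $\tilde W$ with $0\le\tilde W\le\La I$, and let $Q=\frac12y\cdot\tilde W(s)y$. The solution of \eqref{free} with the same data at $T$ is $C^1$-close to $z$, so \eqref{flux} persists. Thus uniqueness fails at $T=C(\log\La)^{-1/2}$.
\end{example}

\begin{example}[Time-invariant quadratic costs]\label{stair}
We use widely separated eigenvalues, as in the lower bound of \cite{GBR}. Let $n_\La$ be large, $N=\lfloor n_\La/2\rfloor$ and $T\ge N^{-1/2}$. For $1\le j\le N$ put $\lambda_j=2^{j+1}/T$, and let
$$Q=\frac12\sum_j\lambda_j^2y_j^2,\qquad G=\frac12\sum_j\lambda_jy_j^2,\qquad z_j(s)=N^{-1/2}e^{-\lambda_j(s-T/2)}.$$
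Then \eqref{free} holds. So does (H2), because $\lambda_N^2\le4^{N+1}N\le e^{2N}\le\La$.

\smallskip
(a) The curve $z$ is injective, and $|z|<1$ after time $T/2$. The intervals $T/2+[1/\lambda_j,2/\lambda_j]$ lie in $[T/2,T]$ and have disjoint interiors. On the $j$th one, $z_j$ decreases by $(e^{-1}-e^{-2})N^{-1/2}$. So $\ell\ge\sqrt N/5$. By Lemmas \ref{two} and \ref{long}, uniqueness fails at $T=5C_0N^{-1/2}$ for a drift satisfying (H1).

\smallskip
(b) To satisfy (H3) as well, let $H_{jk}=1/(k-j)$ for $j\ne k$, and $H_{jj}=0$. Hilbert's inequality gives $|H|\le\pi$ for every $N$; see \cite{HLP}. This is the matrix classically used to show that triangular truncation has logarithmic norm \cite{KP}. With $\delta=1$ and $F(y)=\kappa\chi(y)Hy$, both (H1) and (H3) hold. Extending $z$ to all times by the same formula, we compute
$$\int_{T/2}^\infty Hz\cdot\dot z\,ds=\frac1N\sum_{j<k}\frac1{k-j}\,\frac{\lambda_k-\lambda_j}{\lambda_k+\lambda_j}\ge\frac1{3N}\sum_{j<k}\frac1{k-j}\ge\frac{\log N-1}3.$$
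After time $T$, the curve has length at most $\sum_je^{-2^j}\le1$. Before time $T/2$, the condition $|z|\le2$ defines an interval $[T/2-h,T/2]$. By convexity of the exponential, the length of $z$ on this interval is at most
$$\sum_j\frac{e^{\lambda_jh}-1}{\sqrt N}\le\sum_j2^{j-N}\,\frac{e^{\lambda_Nh}-1}{\sqrt N}\le4.$$
So the left side of \eqref{flux} is at least $\kappa\big(\frac13(\log N-1)-9\pi\big)$. For large $N$, uniqueness therefore fails at $T=7/(\kappa\log N)$.
\end{example}

\begin{example}[Time-invariant convex costs]\label{helix}
Let $n\ge4$, $q=\lfloor n/2\rfloor-1$, $N=2q+1$, $\nu=2^q$ and $T=5C_0/\nu$. We build a long curve and then a cost that makes it optimal. The idea of realizing a curve through an exponential change of speed and a convex extension is used for gradient flows in \cite{DL}.

\smallskip
{\it The curve.} In $\R\times\mathbb C^q$ let
$$\gamma(\sigma)=\big(\sigma,\rho_1e^{i\omega_1\sigma},\dots,\rho_qe^{i\omega_q\sigma}\big),\qquad\rho_j^2\omega_j^2=3\cdot4^{j-1}.$$
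Then $|\gamma'|=\nu$, $\gamma\cdot\gamma'=\sigma$ and $\gamma\cdot\gamma''=1-\nu^2$. Moreover,
$$g(h):=\gamma'(\sigma)\cdot(\gamma(\sigma+h)-\gamma(\sigma))=hf_q(h),\qquad f_j(h)=1+\sum_{l=1}^j3\cdot4^{l-1}\frac{\sin\omega_lh}{\omega_lh}.$$
We choose the $\omega_j$ successively so that $\inf f_j>0$, starting from $f_0=1$. We have $f_{j-1}(0)=4^{j-1}$, and the new term is at least $-(3/\pi)4^{j-1}$. So $f_j$ has a positive lower bound on a neighborhood of $0$ that does not depend on $\omega_j$. Outside this neighborhood the new term tends to zero uniformly as $\omega_j\to\infty$. Thus every large $\omega_j$ will do, and we may also require $\sum\rho_j^2\le1/2$.

Put $\mu=\inf f_q>0$. For $\sigma\in[1/4,1/2]$, the curve lies in the open unit ball and has length $\nu/4$.

\smallskip
{\it A convex function.} For large $k$ and $\sigma\in[1/4,1/2]$, define the affine function
$$L_\sigma(y)=e^{2k\sigma}\Big[\frac{\nu^2}2+\big(k\gamma'(\sigma)+\gamma''(\sigma)\big)\cdot(y-\gamma(\sigma))\Big].$$
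If $k\ge6\nu^2$, then $L_\sigma(0)\le-1$. We claim that $L_\sigma(\gamma(\sigma+h))\le L_{\sigma+h}(\gamma(\sigma+h))$ whenever both parameters lie in $[1/4,1/2]$.

Since $\gamma'\cdot\gamma''=0$, there is $D$, independent of $k$, with
$$|g(h)-\nu^2h|\le Dh^2,\qquad\gamma''(\sigma)\cdot(\gamma(\sigma+h)-\gamma(\sigma))\le Dh^2.$$
It suffices to prove that
$$\frac{\nu^2}2+kg(h)+Dh^2\le\frac{\nu^2}2e^{2kh},\qquad|h|\le1.$$
If $kh\le-\nu^2/\mu$, then $kg(h)\le\mu kh$. The left side is then at most $-\frac12\mu k|h|+Dh^2$, which is nonpositive for large $k$. If $kh\ge-\nu^2/\mu$, Taylor's formula shows that the right side minus the left side is at least
$$\big(\nu^2k^2e^{-2\nu^2/\mu}-D(k+1)\big)h^2.$$
This is nonnegative for large $k$, and the claim follows.

Fix such a $k$, and let $Q^0=\max\{0,\sup_\sigma L_\sigma\}$. This function is convex and globally Lipschitz, and it vanishes near $0$. By the claim, $\nabla L_\sigma$ is a subgradient of $Q^0$ at $\gamma(\sigma)$.

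\smallskip
{\it The trajectory.} Choose $b>0$ so that a solution of $\dot\sigma=-be^{k\sigma}$ goes from $1/2$ to $1/4$ during $[T/2,T]$. Then $z^0=\gamma(\sigma(\cdot))$ satisfies $\ddot z^0=b^2\nabla L_\sigma$ and $z^0\cdot\dot z^0<0$. Define $G$ by \eqref{rank} for $z^0$. On $H^1$ paths with $y(T/2)=\gamma(1/2)$, consider
$$\mathcal J(y)=\int_{T/2}^T\Big[\frac12|\dot y|^2+b^2Q^0(y)\Big]ds+G(y(T)).$$
The subgradient inequality and integration by parts give $\mathcal J(y)\ge\mathcal J(z^0)+\frac12\|\dot y-\dot z^0\|_{L^2}^2$.

Let $Q$ be a mollification of $b^2Q^0$ with $|Q-b^2Q^0|\le\e$, so fine that $Q$ vanishes near $0$. Then (H2) holds for some $\La$. Let $z$ minimize $\mathcal J$ with $Q$ in place of $b^2Q^0$. It solves \eqref{free}, and $\|\dot z-\dot z^0\|_{L^2}^2\le2\e T$. For small $\e$ it lies in the open unit ball, has length at least $\nu/5$, and satisfies $G(z(T))>0$.

Extend $z$ to $[0,T]$ by \eqref{free}. The convex function $|z|^2$ has derivative $-4G(z(T))<0$ at $T$, so $z$ is injective. By Lemmas \ref{two} and \ref{long}, uniqueness fails at $T=5C_0/\nu\le C2^{-n/2}$.
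\end{example}

In the last two examples, $N=1$, $Bu=(0,u)$, $Q=0$ and $G=\frac12\La y^2$.

\begin{example}[One unactuated direction]\label{under}
Let $A=(-\kappa\psi(w)\chi(y),0)$ and $x=(1,0)$. For a unit vector $e$ and small $\e$, the control $u=\e\dot\theta e$ gives $y(T)=1-\frac12\kappa\e^2\int_0^T\theta^2ds$. Hence
$$J(0,x;u)-J(0,x;0)\le\frac{\e^2}2\Big(\frac2T-\frac{\kappa\La T}2\Big)+O(\e^4).$$
If $\kappa\La T^2>4$, the zero control is not optimal. Since $J(0,x;\cdot)$ is even, there are two optimal controls.
\end{example}

\begin{example}[Failure of \eqref{cone}]\label{nocone}
Let $n=2$ and $\beta=1$. For $w>0$ put $a(w)=w\big(b\sin^2(\log w)-1\big)$. Then $1+a(w)\ge1-w$ and $a(1)=-1$. Define
$$\tau=\int_0^1\frac{dw}{\sqrt{2+2a(w)}}<\infty,\qquad\alpha=\int_0^1\frac{a(w)\,dw}{\sqrt{2+2a(w)}}.$$
By monotone convergence, $\alpha\to\infty$ as $b\to\infty$. Fix $b\ge1$ with $\alpha>0$. Let $\bar w$ increase from $0$ to $1$ on $[0,\tau]$ according to $\bar w'=\sqrt{2+2a(\bar w)}$. Then $\bar w''=a'(\bar w)$ on $(0,\tau]$, $\bar w'(\tau)=0$, and $\int_0^\tau a(\bar w)\,ds=\alpha$.

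Put $A=0$ for $w\le0$, and
$$A(y,w)=\big(\kappa\,a(w)\,\chi(y/w)\,(1-\chi(2w)),\ 0\big)\qquad\text{for }w>0.$$
This drift is smooth. On its support $\jb x\le Cw$, and its derivatives of order $j\le2$ are $O(\kappa w^{1-j})$. So (H1) holds. Where $w\ge1$ and $|y|\le w$, it agrees to first order with $(\kappa a(w),0)$.

Let $\omega=(\kappa^2\alpha\La)^{1/3}$ and $T=\tau/\omega$, with $\La$ so large that $\kappa bT\le1$. For $\rho=e^{\pi j}$, $j=1,2,\dots$, we have $a(\rho w)=\rho a(w)$. Put
$$w(s)=\rho\bar w(\omega s),\qquad y(s)=\kappa\int_0^sa(w(r))\,dr,\qquad Y(s)=\big(\rho\omega^2/\kappa,\,-\dot w(s)\big).$$
Then $|y|\le\kappa bTw\le w$ and $\ddot w=\kappa a'(w)Y^1$. At the final time, $Y^2(T)=0$ and $\La y(T)=\La\kappa\rho\alpha/\omega=Y^1$.

Let $t_j$ be the time at which $w=1$. We have checked that $X=(y,w)$ and $Y$ form an extremal on $[t_j,T]$. But $|X(t_j)|\le\sqrt2$, while $|Y(t_j)|\ge e^{\pi j}\omega^2/\kappa\to\infty$.
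\end{example}

\section{Life Span of the Quasi-Riccati Equation.}

In the theorems below, a class consists of all problems in $\R^n$ that satisfy (H1)--(H2) and the stated restrictions.

\begin{theorem}\label{T1}
Let $n\ge3$, $\beta>1$ and $\La\ge8$. The class with $B=I$ has life span
$$T^*\asymp(\log\La)^{-1/2}.$$
\end{theorem}

\begin{theorem}\label{T2}
Let $n\ge2$ and $\beta>1$. Consider problems with $B=I$ and $Q$ independent of $s$.

{\rm(i)} If all finite $\La$ are admitted, then $c\,17^{-n}\le T^*\le C\,2^{-n/2}$.

{\rm(ii)} If $\La\ge8$ is given and $Q$ is a quadratic form, then $T^*\asymp n_\La^{-1/2}$.

{\rm(iii)} If {\rm(H3)} is added to the restrictions in {\rm(ii)}, then $T^*\asymp1/\log n_\La$.

\noindent If all finite $\La$ are admitted in {\rm(ii)} or {\rm(iii)}, the same conclusion holds with $n$ in place of $n_\La$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
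The lower bounds follow from Propositions \ref{crit} and \ref{Sbound}, with $c$ so small that $T\le1/5$. For the upper bounds we use Proposition \ref{obs}. Example \ref{spiral} covers Theorem \ref{T1} for large $\La$. Example \ref{helix} covers (i) for $n\ge4$. Parts (a) and (b) of Example \ref{stair} cover (ii) and (iii) for large $n_\La$. In the remaining ranges it suffices to know that $T^*\le C$, which is the last assertion of Example \ref{slow}. The final statement follows by taking the infimum over $\La$.
\end{proof}

Neither full actuation nor the condition $\beta>1$ can be dropped.

\begin{theorem}\label{T3}
Let $n\ge2$ and $\La\ge8$.

{\rm(i)} If $\beta\ge1$ and all $B$ with $|B|\le1$ are admitted, then $T^*\asymp\La^{-1/2}$.

{\rm(ii)} If $\beta=1$ and $B=I$, then $T^*\asymp\La^{-1/4}$.

{\rm(iii)} If $0\le\beta<1$ and $B=I$, then $T^*=0$.

\noindent These conclusions also hold for the subclasses with autonomous drift and time-invariant quadratic costs.
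\end{theorem}

\begin{proof}
In (i), Lemma \ref{genB} gives $|\Sigma(t)|\le C\La T$ for $T\le c\La^{-1/2}$. In (ii), Lemma \ref{full}(b) gives
$$|\Sigma(t)|\le C\int_t^T\min\{\La,\ \sqrt\La+(T-s)^{-1}\}\,ds\le C\big(\sqrt\La\,T+\log\La\big).$$
So Proposition \ref{crit} applies for $T\le c\La^{-1/2}$ and $T\le c\La^{-1/4}$, respectively. The upper bounds and (iii) follow from Proposition \ref{obs} and Examples \ref{under} and \ref{slow}, which belong to the stated subclasses.
\end{proof}

Finally, Lemma \ref{genB} and Example \ref{nocone} give the order of the horizon for the adjoint estimate.

\begin{theorem}\label{T4}
Under {\rm(H1)--(H2)}, if $T\le c\La^{-1/3}$, then all extremals satisfy \eqref{cone} with $K=C\La$. For $n=2$, $\beta=1$ and every large $\La$, there is a problem satisfying {\rm(H1)--(H2)}, with smooth autonomous data and $T=C\La^{-1/3}$, for which no $K$ makes \eqref{cone} true for all extremals.
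\end{theorem}

In that problem the system \eqref{ext} has a solution for every initial pair, by Proposition \ref{var}. So solvability of the boundary value problem does not imply \eqref{cone} for all its solutions. We do not claim that the extremals in Example \ref{nocone} are optimal.

\section{Concluding Remarks.}

For convex costs that are minimal at the origin, and for $\beta\ge1$, the horizon of order $1/\La$ in \cite{WY} can be enlarged, and Section 5 shows where the improvement stops. These are worst-case statements, and a particular problem may remain smooth for much longer. Some questions are not settled here.

\medskip
(i) The bases in Theorem \ref{T2}(i) do not match. We also do not know whether the life span in that class remains exponentially small under (H3), since the drifts of Lemma \ref{long} have large third derivatives.

\medskip
(ii) The lower bound in Theorem \ref{T1} also holds for $n=2$, but Example \ref{spiral} needs three dimensions. The order in the plane is open.

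\medskip
(iii) Example \ref{under} has an uncontrollable linearization along the zero control. It would be interesting to find the life span of underactuated systems under a quantitative controllability condition.

\begin{thebibliography}{99}

\bibitem{BM} M. Bansil and A. R. M\'esz\'aros, {\it On classical solutions and canonical transformations for Hamilton--Jacobi--Bellman equations}, arXiv:2403.05412.

\bibitem{BWYY} A. Bensoussan, T. K. Wong, S. C. P. Yam and H. Yuan, {\it A theory of first order mean field type control problems and their equations}, arXiv:2305.11848.

\bibitem{Brezis} H. Brezis, {\it \'Equations d'\'evolution du second ordre associ\'ees \`a des op\'erateurs monotones}, Israel J. Math., 12 (1972), 51--60.

\bibitem{CS} P. Cannarsa and C. Sinestrari, {\it Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, Boston, 2004.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, {\it Rectifiability of self-contracted curves in the Euclidean space and applications}, J. Geom. Anal., 25 (2015), 1211--1239.

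\bibitem{DL} E. Durand-Cartagena and A. Lemenant, {\it Self-contracted curves are gradient flows of convex functions}, Proc. Amer. Math. Soc., 147 (2019), 2517--2531.

\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas, {\it Path length bounds for gradient descent and flow}, J. Mach. Learn. Res., 22 (2021), no. 68, 1--63.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, {\it Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{KP} S. Kwapie\'n and A. Pe\l czy\'nski, {\it The main triangle projection in matrix spaces and its applications}, Studia Math., 34 (1970), 43--68.

\bibitem{MP} P. Manselli and C. Pucci, {\it Maximum length of steepest descent curves for quasi-convex functions}, Geom. Dedicata, 38 (1991), 211--227.

\bibitem{RS} C. A. Rogers and G. C. Shephard, {\it The difference body of a convex body}, Arch. Math., 8 (1957), 220--233.

\bibitem{WY} Y. Wang and J. Yong, {\it A deterministic affine-quadratic optimal control problem}, ESAIM Control Optim. Calc. Var., 20 (2014), 633--661. Statement numbers refer to arXiv:1305.3559.

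\bibitem{You} Y. You, {\it A nonquadratic Bolza problem and a quasi-Riccati equation for distributed parameter systems}, SIAM J. Control Optim., 25 (1987), 905--920.

\bibitem{Young} L. C. Young, {\it An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math., 67 (1936), 251--282.

\end{thebibliography}

\end{document}
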